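# Counting AI-Modified Documents without Detecting Them: The Sharp Corpus Size When No AI Reference Text Is Available

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how large a corpus must be to estimate its fraction $\alpha$ of AI-modified documents when no AI reference text is available. Humans and language models may each write in arbitrarily many unknown styles. We assume that some unknown linear score on $d$ words separates the two families of styles in expectation, although single documents may remain ambiguous. Given a historical human corpus, the minimax number of documents needed for accuracy $\varepsilon$ is

$$
n=d^{\,1-\Theta\left(1/\log^{\lfloor\kappa^2\rfloor}(1/\varepsilon)\right)} .
$$

Here $\kappa$ is the largest human–AI style distance divided by the margin, and $\kappa^2$ is not an integer. For every fixed accuracy, this is polynomially smaller than the vocabulary. In contrast, a detector that beats guessing by a constant requires $\Omega(d)$ documents, even when labeled AI text is supplied. The saving depends on a stable human baseline: if human styles may drift by a positive amount smaller than the margin, the required corpus size becomes $\Theta(d)$.

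## 1 Introduction

Liang et al. (2024) proposed measuring the use of large language models (LLMs) in a corpus as a whole, without classifying its documents. They model the corpus as a mixture $(1-\alpha)P+\alpha Q$, fit word-occurrence models for $P$ and $Q$ to human and AI reference texts, and estimate $\alpha$ by maximum likelihood. On peer reviews, this was considerably more accurate than counting the verdicts of a detector.

Their study leaves two basic questions open. First, the analyst generates the AI reference with a chosen model and prompt, whereas real writers use many models, prompts and editing habits. Can $\alpha$ be estimated without knowing any of them? Second, is corpus-level estimation really easier than instance-level detection, or would a better detector close the gap? The guarantee in their appendix assumes that $P$ and $Q$ are known exactly, so it addresses neither question.

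We answer both. Our estimator computes the fraction of the corpus that a good classifier of writing styles *would* flag, without ever learning that classifier. Its inputs are counts of small trees of documents joined by shared words.

Our contributions are the following.

1. We construct an estimator of $\alpha$ that uses no AI text, allows arbitrarily many human and AI styles, and needs polynomially fewer documents than there are words (Section 3, Theorem 1).
2. We prove a matching lower bound, including the exact power of $\log(1/\varepsilon)$ in the exponent (Theorem 2).
3. We show that both detection and estimation under human drift require a corpus of linear size (Theorems 3 and 4).

> **Box 1: Summary of Main Findings**
>
> | Task | AI reference | Documents needed |
> |---|---|---|
> | Estimate $\alpha$, one human and one AI style | none | $\Theta(d^{2/3})$ |
> | Estimate $\alpha$, arbitrary separated styles | none | $d^{1-\Theta(1/\log^{\lfloor\kappa^2\rfloor}(1/\varepsilon))}$ |
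> | Estimate $\alpha$ when humans also drift | none | $\Theta(d)$ |
> | Beat guessing by a constant on one document | supplied | $\Omega(d)$ |

## 2 Related Work

**Corpus-level measurement.** Kobak et al. (2025) avoid an AI reference by using excess word frequencies, which bound $\alpha$ from below. Holzwarth et al. (2026) sharpen this bound and assume that it is approximately tight. Saad and Ting (2026) discuss the sensitivity of such estimates to the human baseline. Our estimator also maximizes an excess. It does so over functions of the unobserved style, and we prove that the maximum is tight. Sadasivan et al. (2023) and Chakraborty et al. (2023) study detection through the distance between $P$ and $Q$. Our obstruction to detection is the cost of learning these distributions.

**Mixture proportion estimation.** When $Q$ is unknown, $\alpha$ is usually identified through irreducibility, meaning that $Q$ contains no positive multiple of $P$, or through stronger anchor conditions (Blanchard et al., 2010; Ramaswamy et al., 2016; Garg et al., 2021). Irreducibility can fail in our model. Alternatives use side information about the posterior (Zhu et al., 2023), conditional independence given the class and observed features (Hirose et al., 2026), or grouped samples from finitely many components (Vandermeulen and Scott, 2019). Here each class is itself a mixture with an unrestricted number of hidden components.

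**Estimation with too little data to learn.** The closest results are those of Kong and Valiant (2017, 2018), who use cycle and path statistics. For well-conditioned linear regression, they show that the sample complexity of estimating the noise level is about $d^{1-1/\log(1/\varepsilon)}$. Yu and Liu (2026) use spanning-tree statistics to estimate the proportions of a bounded number of classes from a known noisy equality channel, below the threshold for clustering. The principle that statistics on $k$ observations become accurate at $d^{1-1/k}$ samples comes from this line of work.

**Other tools.** We use the representation of iterative algorithms by trees (see Montanari and Wein, 2022), an energy-increment argument in the style of Frieze and Kannan (1999), the paired perturbations of Paninski (2008), and moment matching (see Wu and Yang, 2019). Our main new step is to determine how large the trees must be. Order $\log^{\lfloor\kappa^2\rfloor}(1/\varepsilon)$ vertices suffice (Lemma A.2), and no fewer will do (Lemma B.2).

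## 3 Method

### 3.1 Notation & Problem Statement

Let $V$ be a vocabulary of $d$ words. A known table $\pi\in(0,1]^V$ gives a ceiling on the occurrence probability of each word, for example a multiple of its smoothed historical frequency. Put $L=\sum_t\pi_t$ and $\pi_{\max}=\max_t\pi_t$, and assume $L\ge1$. The *flat table* is $\pi_t=L/d$.

A *style* is a vector $\theta\in[0,1]^V$. A document $x\in\{0,1\}^V$ of style $\theta$ contains each word $t$ independently with probability $\pi_t\theta_t$. We use the inner product

$$
\langle u,v\rangle=\frac1L\sum_t\pi_tu_tv_t
$$

and its norm $\|\cdot\|$. Thus $\|\theta\|\le1$, and $\langle w,\theta\rangle$ is the expected value of the word score $L^{-1}\sum_tw_tx_t$. Ordinary $\ell_1$ and $\ell_2$ norms are written $|\cdot|_1$ and $|\cdot|_2$.

Human and AI styles follow unknown distributions $\mu_H$ and $\mu_A$. We observe $n$ historical documents with styles drawn from $\mu_H$, and $n$ target documents with styles drawn from

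$$
\mu_M=(1-\alpha)\mu_H+\alpha\mu_A. \tag{1}
$$

All documents are independent, and styles are unobserved. The occurrence model of Liang et al. is the case in which $\mu_H$ and $\mu_A$ are point masses.

**Definition.** Let $0<\gamma\le1$ and $\kappa\ge1$. An instance is *$(\gamma,\kappa)$-separated* if there is a $w$ with $\|w\|=1$ such that

$$
\langle w,\theta'-\theta\rangle\ge\gamma
\quad\text{and}\quad
\|\theta'-\theta\|\le\kappa\gamma
$$

for all $\theta\in\operatorname{supp}\mu_H$ and $\theta'\in\operatorname{supp}\mu_A$.

The first inequality is our meaning of substantial modification. The second always holds with $\kappa=1/\gamma$. The estimator is given $\gamma$ and $\kappa$, but not $w$.

Separated styles can produce heavily overlapping documents. For example, with single styles $\theta'\ge\theta$, the document distributions satisfy $Q\ge P\prod_t(1-\pi_t)$. Irreducibility then fails whenever $\pi_{\max}<1$.

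### 3.2 Overview of the Estimation Approach

Suppose first that there is one human style $\theta_H$ and one AI style $\theta_A$, and that $\alpha>0$. The difference between the mean styles of the two corpora is $u=\alpha(\theta_A-\theta_H)$. A direct calculation gives

$$
\alpha=\frac{\|u\|^4}{\|u\|^4+\operatorname{Var}_{\mu_M}\langle u,\theta\rangle}. \tag{2}
$$

The scalars in (2) can be estimated from far fewer documents than the vector $u$.

With many styles, $u$ need not separate humans from AI. The general method therefore has three steps.

1. Estimate averages of products of inner products along small trees (Section 3.3).
2. Express the behavior of a large family of word scores through these averages.
3. Report the largest excess of the target corpus over the human corpus attained by any score in the family (Section 3.4).

### 3.3 Estimating Tree Moments from Data

Let $T$ be a tree with edge set $E$ and at most $k$ vertices. Each vertex $i$ has a label $c(i)\in\{H,M\}$. For independent $\theta_i\sim\mu_{c(i)}$, define

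$$
m(T)=\mathbb E\prod_{ii'\in E}\langle\theta_i,\theta_{i'}\rangle .
$$

Give each vertex its own batch of $N=\lfloor n/k\rfloor$ documents from the corpus named by its label, with all batches disjoint. Let $\hat m(T)$ be the average, over all choices of one document $x_i$ from each batch, of

$$
h_T=\sum_{\omega:E\to V\ \text{injective}}\ \prod_{e=ii'\in E}
\frac{x_{i,\omega(e)}\,x_{i',\omega(e)}}{L\,\pi_{\omega(e)}} . \tag{3}
$$

For a single vertex, $m=\hat m=1$.

### 3.4 The Maximum-Excess Estimator

For $0<\varepsilon<1/2$, set

$$
J=\lfloor\kappa^2\rfloor,\qquad
g=\gamma\Big(1-\frac{\kappa}{\sqrt{J+1}}\Big),\qquad
D=\Big\lceil\frac{128}{g^2}\log\frac{128}{g\varepsilon}\Big\rceil,\qquad
k=2D^J. \tag{4}
$$

Note that $0<g<1$.

Let $\mathcal T_0=\emptyset$. Let $\mathcal T_{j+1}$ consist of the rooted trees $(c;T_1,\dots,T_l)$ with root label $c$ and an ordered list of $0\le l\le D$ subtrees from $\mathcal T_j$. These finite sets are nested, and a tree in $\mathcal T_j$ has at most $2D^{j-1}$ vertices. For $T=(c;T_1,\dots,T_l)$, define recursively

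$$
\psi_T=\int\theta\prod_{i=1}^l\langle\psi_{T_i},\theta\rangle\,d\mu_c(\theta). \tag{5}
$$

Integrating from the leaves upward gives

$$
m(T)=\int\prod_{i=1}^l\langle\psi_{T_i},\theta\rangle\,d\mu_c(\theta),
\qquad
\langle\psi_T,\psi_{T'}\rangle=m(T\!-\!T'), \tag{6}
$$

where $T\!-\!T'$ joins the two roots by an edge. Each $a\in\mathbb R^{\mathcal T_J}$ specifies a word score $w_a=\sum_Ta_T\psi_T$.

For $s,\tau\in[-2,2]$, define the soft threshold

$$
\varphi_\tau(s)=\Pr\Big[\operatorname{Bin}\big(D,\tfrac{s+2}4\big)\ge D\tfrac{\tau+2}4\Big].
$$

This is a nondecreasing polynomial in $s$, of degree at most $D$, with values in $[0,1]$. For $\xi>0$, Hoeffding's inequality gives

$$
\varphi_\tau(s)\le e^{-D\xi^2/8}\ \text{ if } s\le\tau-\xi,
\qquad
\varphi_\tau(s)\ge1-e^{-D\xi^2/8}\ \text{ if } s\ge\tau+\xi. \tag{7}
$$

We extend $\varphi_\tau$ to all real $s$ as a polynomial. Now put

$$
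\Phi(a,\tau)=\int\varphi_\tau(\langle w_a,\theta\rangle)\,d(\mu_M-\mu_H)(\theta),
\qquad
G(a)=\|w_a\|^2 .
$$

By (6), both are linear combinations of moments of trees with at most $k$ vertices, with coefficients determined by $a$ and $\tau$. Replacing each $m$ by $\hat m$ defines $\hat\Phi$ and $\hat G$.

Finally, let $A_0=0$ and $A_{j+1}=2|\mathcal T_{j+1}|^{1/2}(2+A_j)^D$. The estimator is

$$
\hat\alpha=\max\big\{\hat\Phi(a,\tau):\ |a|_1\le A_J,\ \hat G(a)\le2,\ |\tau|\le2\big\}. \tag{8}
$$

The vectors $w_a$ are never computed. For fixed $\varepsilon,\gamma,\kappa$, the statistics $\hat m(T)$ take polynomial time, and the size of the optimization problem (8) does not depend on $n$ or $d$.

## 4 Results

Proofs are in the appendices. All lower bounds use the flat table with $L$ fixed and $d$ even.

### 4.1 A Sublinear Corpus Suffices

**Theorem 1.** Fix $\gamma,\kappa$ and $\varepsilon$, and let $k=O_{\gamma,\kappa}\big(\log^{\lfloor\kappa^2\rfloor}(1/\varepsilon)\big)$ be given by (4). There is a constant $C=C(\varepsilon,\gamma,\kappa)$ with the following property. If $\pi_{\max}/L\le1/C$ and

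$$
n\ge C\,d^{1-1/k},
$$

then $\Pr(|\hat\alpha-\alpha|\le\varepsilon)\ge0.9$ on every $(\gamma,\kappa)$-separated instance. On every instance, separated or not, $\Pr(\hat\alpha\le\alpha+\varepsilon)\ge0.9$.

The condition on $\pi_{\max}$ says that no single word dominates the table. It holds for the flat table once $d\ge C$. The last statement means that a failure of the margin assumption can only make the estimate conservative.

If documents contain several sentences, both this condition and the independence of words can be dropped.

**Theorem 1′.** Let styles lie in the Euclidean unit ball of $\mathbb R^d$. Suppose each document consists of $D+1$ feature vectors $Y$, independent given its style, with $\mathbb E[Y\mid\theta]=\theta$ and $\mathbb E[YY^\top\mid\theta]\preceq KI$ for some $K\ge1$. With a suitable replacement for (3), the conclusions of Theorem 1 hold whenever $n\ge C(\varepsilon,\gamma,\kappa,K)\,d^{1-1/k}$.

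The features may be sentence embeddings, for example. Only $O_{\gamma,\kappa}(\log(1/\varepsilon))$ sentences per document are used.

### 4.2 The Exponent Is Sharp

**Theorem 2.** Let $\kappa>1$ and $\gamma\le1/(2\kappa)$. There is a $c_\kappa>0$ such that, for every sufficiently small $\varepsilon$, some integer $k\ge c_\kappa\log^{\lceil\kappa^2\rceil-1}(1/\varepsilon)$ has the following property. If $n\le d^{1-1/k}$, then

$$
\liminf_{d\to\infty}\ \inf_{\hat\alpha}\ \sup\ \Pr(|\hat\alpha-\alpha|>\varepsilon)\ge\tfrac12 .
$$

The infimum is over all estimators, and the supremum is over $(\gamma,\kappa)$-separated instances. The bound holds even if $\mu_H$ is a known point mass.

Let $n^*(d,\varepsilon)$ be the smallest $n$ for which some estimator has accuracy $\varepsilon$ with probability $0.9$ on every $(\gamma,\kappa)$-separated instance with the flat table. Theorems 1 and 2 together give the main result.

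**Corollary.** Suppose that $\kappa^2>1$ is not an integer and $\gamma\le1/(2\kappa)$. There are $c_1,c_2>0$, depending only on $\gamma$ and $\kappa$, such that for every sufficiently small $\varepsilon$ and all sufficiently large even $d$,

$$
d^{\,1-c_1/\log^{\lfloor\kappa^2\rfloor}(1/\varepsilon)}
\ \le\ n^*(d,\varepsilon)\ \le\
d^{\,1-c_2/\log^{\lfloor\kappa^2\rfloor}(1/\varepsilon)} .
$$

The integer $\lfloor\kappa^2\rfloor$ has a concrete meaning. One family of AI styles can mask a second, so that the second is revealed only by a polynomial of degree about $\log(1/\varepsilon)$ in the score that reveals the first. The second can mask a third, and the degrees multiply. Each such layer takes up a share of about $1/\kappa^2$ of $\|w\|^2$, so there is room for $\lfloor\kappa^2\rfloor$ layers.

With one style on each side, (2) involves trees with at most three vertices. The corpus size for small fixed accuracy is then $\Theta(d^{2/3})$, provided $\alpha$ and the margin are bounded below (Appendix B.4).

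### 4.3 Comparison to Instance-Based Detection

**Theorem 3.** Let $\gamma\le1/2$. Consider any detector that knows $\mu_H$ and $\alpha$, and is trained on $n\ge1$ human documents, $n$ labeled AI documents and $n$ target documents. There is a $(\gamma,1)$-separated instance, with one style on each side, on which its rates for a new document, averaged over the training data, satisfy

$$
\text{true positive rate}-\text{false positive rate}\le\frac{4L^2n}{d}.
$$

On these instances, a detector that knows both styles has an advantage bounded away from zero. At the corpus size of Theorem 1, however, the worst-case advantage of every learned detector tends to zero, while $\hat\alpha$ is accurate.

### 4.4 Robustness to Human Drift

Topics change, writers adopt words from LLMs, and some use LLMs only to proofread. Call $\tilde\mu$ a *$(B,\rho)$-drift* of $\mu_H$ if there is a random pair of styles $(\theta,\tilde\theta)$ with

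$$
\operatorname{law}(\theta)\le B\mu_H,\qquad \tilde\theta\sim\tilde\mu,\qquad \|\tilde\theta-\theta\|\le\rho .
$$

Thus human styles may be reweighted and then moved in any direction. Replace (1) by $\mu_M=(1-\alpha)\tilde\mu+\alpha\mu_A$, where $\tilde\mu$ is an unknown drift. Separation still refers to $\mu_H$ and $\mu_A$.

**Theorem 4.** Let $B\ge1$ and $0<\rho<\gamma\le1/2$.

1. There is a $C=C(\varepsilon,\gamma,\rho,B)$ such that, if $\pi_{\max}/L\le1/C$ and $n\ge Cd$, some estimator has accuracy $\varepsilon$ with probability $0.9$ on every separated instance with drift.
2. If $\varepsilon<\rho/(2\rho+2\gamma)$ and $n\le d/(4L^2)$, no estimator has this guarantee.

The condition $\rho<\gamma$ is necessary. Otherwise a fraction of the humans could drift exactly onto an AI style.

## 5 Discussion

In this model, AI reference text is unnecessary for estimating $\alpha$, and estimating $\alpha$ is polynomially easier than detection. The theorems also identify what the advantage depends on. One factor is the spread of styles relative to the margin, measured by $\kappa$. The homogenization of AI text reported by Liang et al. should therefore make it easier to count. The other factor is the stability of human writing, without which the polynomial advantage disappears.

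**Limitations.** The constants in Theorem 1 are very large, and we do not propose (8) as a practical replacement for maximum likelihood. The estimator in Theorem 4 takes exponential time. Theorem 1 requires a known ceiling $\pi$, and AI text that violates the margin may go uncounted. The lower bounds concern short documents and worst-case instances. When $\kappa^2$ is an integer greater than one, the powers of the logarithm in Theorems 1 and 2 differ by one.

## A Upper Bound on the Sample Size

### A.1 Accuracy of the Tree Moments

**Lemma A.1.** If $T$ has at most $k$ vertices, then

$$
|\mathbb E\hat m(T)-m(T)|\le\frac{k^2\pi_{\max}}L,
\qquad
\operatorname{Var}\hat m(T)\le(2k)^k\max_{1\le s\le k}\frac{d^{s-1}}{N^s}.
$$

*Proof.* Since $\omega$ in (3) is injective, conditional independence of words gives

$$
\mathbb Eh_T=\mathbb E\sum_{\omega\ \text{injective}}\ \prod_{e=ii'}\frac{\pi_{\omega(e)}}L\,\theta_{i,\omega(e)}\theta_{i',\omega(e)} .
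$$

Summing over all maps $\omega$ would give $m(T)$. The difference is at most the probability of a repetition among $|E|$ independent draws from $\pi/L$. This is at most $k^2\pi_{\max}/L$.

For the variance, take two choices of documents that agree exactly on a vertex set $U$, and call the resulting values $h_T$ and $h_T'$. Such pairs form a fraction at most $N^{-|U|}$ of all pairs. Their covariance is zero if $U=\emptyset$, and otherwise it is at most $\mathbb E[h_Th_T']$.

Expand $\mathbb E[h_Th'_T]$ over pairs $(\omega,\omega')$, and set aside the factor $L^{-2|E|}$. A document contains a given set of words with probability at most the product of their ceilings. We can therefore bound each term word by word.

- A word $t$ used by only one of the maps is required in two documents and appears in one denominator. It contributes $\pi_t$.
- A word $t=\omega(e)=\omega'(e')$ is required in $4-|e\cap e'\cap U|$ distinct documents and appears in two denominators. It contributes $\pi_t^{2-|e\cap e'\cap U|}$. This equals $1$ if $e=e'\subseteq U$, and is at most $\pi_t$ otherwise.

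Fix the pattern of coincidences between $\omega$ and $\omega'$. There are at most $k^k$ patterns. Summing over each of the at most $2|E|$ distinct words gives a factor of at most $L$, except for words with $e=e'\subseteq U$, which give $d$. A tree has at most $|U|-1$ edges inside $U$. Since $L\ge1$, it follows that $\mathbb E[h_Th_T']\le k^kd^{|U|-1}$. Summing over the at most $2^k$ sets $U$ completes the proof. ∎

### A.2 Few Levels Produce a Separating Score

The essential point of the next lemma is that the number of levels $J$ does not depend on $\varepsilon$.

**Lemma A.2.** On a $(\gamma,\kappa)$-separated instance, there are $a\in\mathbb R^{\mathcal T_J}$ and $\tau\in[-2,2]$, with $|a|_1\le A_J$ and $\|w_a\|\le1$, such that $S=\langle w_a,\theta\rangle$ satisfies

$$
\mu_H(S>\tau-g/4)\le\varepsilon/8,
\qquad
\alpha\,\mu_A(S<\tau+g/4)\le\varepsilon/8 .
$$

*Proof.* **Step 1: approximate the separator level by level.** Let $w$ be the separating unit vector. For $1\le j\le J+1$, put

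$$
\lambda_j=\frac{|\mathcal T_j|}{A_j^2}=\frac1{4(2+A_{j-1})^{2D}},
\qquad
F_j(a)=\Big\|w-\sum_{T\in\mathcal T_j}a_T\psi_T\Big\|^2+\lambda_j|a|_2^2 .
$$

The $A_j$ increase, so the $\lambda_j$ decrease. Let $a^j$ minimize $F_j$, let $F_j^*$ be the minimum, and let $w^j=\sum_Ta^j_T\psi_T$. Set $a^0=0$, $w^0=0$ and $F_0^*=1$. We extend coefficient vectors by zeros when needed.

Since $F_j$ is quadratic,

$$
F_j(a)\ge F_j^*+\Big\|\sum_Ta_T\psi_T-w^j\Big\|^2 .
$$

Taking $a=0$ shows that $\|w^j\|\le1$ and $\lambda_j|a^j|_2^2\le1$. Hence $|a^j|_1\le A_j$. Evaluating $F_{j+1}$ at $a^j$ shows that

$$
F_j^*\ge F_{j+1}(a^j)\ge F_{j+1}^*+\|w^{j+1}-w^j\|^2 .
$$

The $J+1$ squared increments therefore sum to at most $1$. Fix $j\in\{0,\dots,J\}$ with

$$
\|w^{j+1}-w^j\|\le(J+1)^{-1/2}. \tag{9}
$$

Take $a=a^j$, so that $S=\langle w^j,\theta\rangle\in[-1,1]$. Let $r=w-w^{j+1}$.

**Step 2: control the residual against polynomials in $S$.** Stationarity of $F_{j+1}$ gives, for every $T\in\mathcal T_{j+1}$,

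$$
|\langle r,\psi_T\rangle|=\lambda_{j+1}|a^{j+1}_T|\le\sqrt{\lambda_{j+1}}=\frac1{2(2+A_j)^D}.
$$

Let $f(s)=(1\pm(s-b)/3)^D$ with $|b|\le2$. This polynomial is nonnegative on $[-1,1]$. For $c\in\{H,M\}$, equation (5) expresses $\int f(S)\,\theta\,d\mu_c$ as a combination of vectors $\psi_T$ with $T\in\mathcal T_{j+1}$. The absolute values of the coefficients sum to at most $(2+A_j)^D$. Thus $|\int f(S)\langle r,\theta\rangle\,d\mu_c|\le1/2$. Since $\alpha\mu_A=\mu_M-(1-\alpha)\mu_H$, we obtain

$$
\Big|\int f(S)\langle r,\theta\rangle\,d\mu\Big|\le1
\qquad\text{for }\mu=\mu_H\text{ and for }\mu=\alpha\mu_A. \tag{10}
$$

**Step 3: deduce tail bounds.** Put $u=w^j+r=w-(w^{j+1}-w^j)$, and define

$$
b=\max_{\operatorname{supp}\mu_H}\langle u,\theta\rangle,
\qquad
b'=\min_{\operatorname{supp}\mu_A}\langle u,\theta\rangle .
$$

Both lie in $[-2,2]$. By separation and (9), $b'-b\ge\gamma-\kappa\gamma/\sqrt{J+1}=g$.

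On the support of $\mu_H$ we have $S-b\le-\langle r,\theta\rangle$. Multiply by $f(S)=(1+(S-b)/3)^D$ and apply (10) to get

$$
\int f(S)(S-b)\,d\mu_H\le1 .
$$

The integrand is always at least $-3$. It is at least $(g/4)(1+g/12)^D$ when $S\ge b+g/4$. Hence

$$
\mu_H(S\ge b+g/4)\le\frac{16}g\,(1+g/12)^{-D}\le\frac\varepsilon8,
$$

where the last step uses (4) and $\log(1+g/12)\ge g^2/128$.

On the support of $\mu_A$ we have $b'-S\le\langle r,\theta\rangle$. The same argument, with $f(S)=(1+(b'-S)/3)^D$ and the measure $\alpha\mu_A$, gives $\alpha\mu_A(S\le b'-g/4)\le\varepsilon/8$. The lemma follows with $\tau=(b+b')/2$. ∎

### A.3 Proof of Theorem 1

Write $A=A_J$ and $\delta=\varepsilon/(4(2+A)^D)$. If $C\ge2k$ and $n\ge Cd^{1-1/k}$, then $d^{s-1}/N^s\le2k/C$ for all $1\le s\le k$. The number of trees used in (8) depends only on $\varepsilon,\gamma,\kappa$. For large enough $C$, Lemma A.1, Chebyshev's inequality and a union bound show that all their moments are estimated within $\delta$ with probability at least $0.9$. We work on this event.

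The polynomial $\varphi_\tau(s)$ is a partial sum of the terms $\binom Di(\frac12+\frac s4)^i(\frac12-\frac s4)^{D-i}$. For $|a|_1\le A$, the coefficients of the tree moments in $\Phi$ therefore have total absolute value at most $2(1+A/2)^D$. Hence, uniformly over such $a$ and all $\tau$,

$$
|\hat\Phi-\Phi|\le\varepsilon/2,\qquad|\hat G-G|\le A^2\delta\le1 .
$$

Every $a$ that is feasible in (8) has $\|w_a\|^2\le3$. Thus $\varphi_\tau(\langle w_a,\theta\rangle)\in[0,1]$ for all styles. Since $\mu_M-\mu_H=\alpha(\mu_A-\mu_H)$, we get $\Phi(a,\tau)\le\alpha$. This proves $\hat\alpha\le\alpha+\varepsilon/2$ without using separation.

On a separated instance, the pair $(a,\tau)$ of Lemma A.2 is feasible. By (4), $e^{-Dg^2/128}\le\varepsilon/8$. Applying (7) with $\xi=g/4$ gives

$$
\alpha\int\varphi_\tau(S)\,d\mu_A\ge\alpha-\varepsilon/4,
\qquad
\int\varphi_\tau(S)\,d\mu_H\le\varepsilon/4 .
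$$

Thus $\Phi(a,\tau)\ge\alpha-\varepsilon/2$, and so $\hat\alpha\ge\alpha-\varepsilon$. ∎

### A.4 Proof of Theorem 1′

Outside Lemma A.1, we used only that styles lie in the unit ball of an inner product space. It is enough to replace that lemma.

Every tree used in (8) has maximum degree at most $D+1$. At each vertex $i$, assign a different feature vector $Y_{i,e}$ to each incident edge $e$, and let

$$
h_T=\prod_{e=ii'}\langle Y_{i,e},Y_{i',e}\rangle .
$$

This is unbiased for $m(T)$.

Take two choices of documents that agree exactly on $U\neq\emptyset$. Given the styles, the expectation of $h_Th_T'$ factors over edges. Write $\Gamma_{i,e}\preceq KI$ for the conditional second moment of $Y_{i,e}$. An edge with both ends in $U$ contributes $\operatorname{tr}(\Gamma_{i,e}\Gamma_{i',e})\le K^2d$. An edge with one end in $U$ contributes at most $K$ in absolute value, and any other edge contributes at most $1$. So $\mathbb E[h_Th_T']\le K^{2k}d^{|U|-1}$. The variance bound of Lemma A.1 follows with $(2K^2)^k$ in place of $(2k)^k$. ∎

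## B Lower Bounds on the Sample Size

In this appendix, $J$, $D$ and $k$ are chosen afresh.

### B.1 What a Small Corpus Reveals

Arrange the words in $d/2$ pairs $(t,+),(t,-)$. Draw independent uniform vectors $v_t\in\{\pm1\}^J$, once for the whole experiment. For $y\in\mathbb R^J$ with $|y|_1\le1/2$, define the style

$$
\theta^y_{t,\pm}=\tfrac12\pm y\cdot v_t .
$$

Historical documents have $y=0$. Target documents have independent $y_i$ drawn from a finitely supported distribution $\nu$. Let $\mathbb P_\nu$ be the law of the two corpora, averaged over $v$.

For a bipartite tree $F$ whose vertices are documents and pairs, define

$$
W_\nu(F)=\mathbb E\prod_{(i,t)\in F}y_i\cdot v_t,
$$

where the product is over edges and the $y_i\sim\nu$ are independent.

**Lemma B.1.** Suppose $\zeta=nL^2/d\le1/2$. If $W_\nu=W_{\nu'}$ on all trees with at most $k$ documents, then

$$
\operatorname{TV}(\mathbb P_\nu,\mathbb P_{\nu'})\le\zeta+2\zeta^2+C_{k,L}\frac{n^{k+1}}{d^k}.
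$$

If equality holds on all trees, the last term can be omitted.

*Proof.* We first replace each document by an idealized one. In it, each pair is independently *active* with probability $L/d$. An active pair shows exactly one of its two words, with sign $\pm$ chosen with probability $\theta^y_{t,\pm}$.

Write $q_\pm=(L/d)\theta^y_{t,\pm}$. The true and idealized laws of one pair are at distance $2q_+q_-\le L^2/(2d^2)$. Idealization thus costs at most $L^2/(4d)$ per document, and at most $\zeta$ for the two experiments together.

Join each document to its active pairs. This random graph is independent of $(y,v)$ and has the same law in both experiments. The expected number of cycles through $l\ge2$ documents is at most $(2n)^l(d/2)^l(L/d)^{2l}=\zeta^l$. So the graph is a forest except with probability at most $2\zeta^2$.

A component with more than $k$ documents contains a tree with $k+1$ documents, $l\le k$ pairs and $k+l$ edges. To find one, add documents one at a time through a shared pair. The expected number of such trees is at most

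$$
C_k\sum_{l\le k}(2n)^{k+1}d^l(L/d)^{k+l}\le C_{k,L}\,\frac{n^{k+1}}{d^k} .
$$

Now condition on a forest whose components each have at most $k$ documents. Given $(y,v)$, the edge signs are independent with means $2y_i\cdot v_t$. The expected product of the signs on any set of edges factors over the components $F$ of that set. A component contributes zero if it contains a historical document, and $2^{|F|}W_\nu(F)$ otherwise, where $|F|$ counts edges.

These expectations determine the law of the signs, and they agree under $\nu$ and $\nu'$. If all tree weights agree, the restriction on component size is unnecessary. ∎

### B.2 A Chain of Masked AI Populations

Let $J=\lceil\kappa^2\rceil-1\ge1$. Choose $\eta\in(0,1/4)$ with $\sqrt J\,(1+2\eta)/(1-2\eta)<\kappa$, and put $\sigma=\gamma\sqrt J/(1-2\eta)$.

For an integer $D\ge2$, take the nodes $z_i=1+\eta i/D$ for $1\le i\le D$, and the Lagrange weights $\ell_i=\prod_{l\ne i}z_l/(z_l-z_i)$. Then $\sum_i\ell_if(z_i)=f(0)$ for every polynomial $f$ of degree less than $D$. Moreover,

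$$
1\le\Lambda:=\sum_i|\ell_i|
\le\sum_i\frac{(2D/\eta)^{D-1}}{(i-1)!\,(D-i)!}
=\frac{(4D/\eta)^{D-1}}{(D-1)!}\le(4e/\eta)^D .
$$

Let $(Z,R)$ equal $(z_i,\operatorname{sign}\ell_i)$ with probability $|\ell_i|/\Lambda$. Then

$$
\mathbb E[Rf(Z)]=f(0)/\Lambda\qquad\text{whenever }\deg f<D. \tag{11}
$$

Set $p_1=1/4$ and $p_{j+1}=\eta p_j/(\Lambda\,\mathbb EZ)$, so that $\sum_jp_j\le1/3$. Write $\mathbf e_j$ for the standard basis vectors of $\mathbb R^J$. Define $\nu$ as follows.

- For $j<J$, AI population $j$ has mass $p_j$ and $y=\sigma(Z\mathbf e_j-\eta R\,\mathbf e_{j+1})$.
- AI population $J$ has mass $p_J$ and $y=\sigma Z\mathbf e_J$.
- The remaining mass is human and sits at $y=0$.

To obtain $\nu'$, reweight population $J$ by the factor $1-R\ge0$, and move the lost mass $p_J\mathbb ER=p_J/\Lambda$ to $y=0$. The AI fractions of $\nu$ and $\nu'$ then satisfy

$$
\alpha-\alpha'=\frac{p_J}\Lambda\ge\frac14\Big(\frac\eta{2\Lambda}\Big)^J\ge3e^{-C_0D} \tag{12}
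$$

for some $C_0=C_0(\kappa)$.

**Lemma B.2.** $W_\nu(F)=W_{\nu'}(F)$ for every tree $F$ with at most $D^J$ documents.

*Proof.* For a multi-index $\beta$, write $\nu[\beta]=\int y^\beta d\nu$. We need two facts.

**(a)** *If $\beta_J<D$, then $\nu[\beta]=\nu'[\beta]$.*

The difference is $p_J\big(\mathbb E[R(\sigma Z\mathbf e_J)^\beta]-\mathbb 1\{\beta=0\}/\Lambda\big)$. Both terms vanish if $\beta_i>0$ for some $i<J$. Otherwise they cancel by (11).

**(b)** *If $j\ge2$, $\beta_j=1$, $\beta_i=0$ for all $i>j$, and $\beta_{j-1}<D$, then $\nu[\beta]=\nu'[\beta]=0$.*

Only populations $j-1$ and $j$ have $y_j\ne0$. If $\beta\ne\mathbf e_j$, population $j$ contributes zero because its first $j-1$ coordinates vanish. Population $j-1$ then also contributes zero, either because a coordinate vanishes or by (11). If $\beta=\mathbf e_j$, the two contributions are $\sigma p_j\mathbb EZ$ and $-\sigma\eta p_{j-1}/\Lambda$, which cancel. This proves the claim for $\nu$, and (a) transfers it to $\nu'$.

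Now expand each dot product in $W_\nu(F)$ by assigning a color in $\{1,\dots,J\}$ to its edge. A coloring contributes zero unless every pair meets every color an even number of times. In that case it contributes $\prod_i\nu[\beta^{(i)}]$, where $\beta^{(i)}$ counts the colors at document $i$.

Fix a coloring whose contribution is nonzero under $\nu$ or under $\nu'$. For an edge $e$, let $\operatorname{Br}(e)$ be the set of documents in the component of $F-e$ that contains the document endpoint of $e$. We claim that

$$
|\operatorname{Br}(e)|\ge D^{j-1}\qquad\text{if }e\text{ has color }j. \tag{13}
$$

By evenness, every edge $e'$ at a document $i$ has a *partner* $e''\neq e'$ of the same color at the same pair. Since $F$ is a tree, the sets $\operatorname{Br}(e'')$ for different edges $e'$ at $i$ are disjoint, and none contains $i$. If $e\ne e'$ is another edge at $i$, then $\operatorname{Br}(e'')\subsetneq\operatorname{Br}(e)$.

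We prove (13) by induction on $|\operatorname{Br}(e)|$. It is trivial for $j=1$. Let $j\ge2$, and let $i$ be the document endpoint of $e$. If another edge at $i$ has color at least $j$, apply the induction hypothesis to its partner. Otherwise, (b) forces at least $D$ edges of color $j-1$ at $i$. Their partners give $D$ disjoint subsets of $\operatorname{Br}(e)$, each of size at least $D^{j-2}$. This proves (13).

If some document had $D$ edges of color $J$, their partners would account for at least $D^J$ other documents. This is impossible, so $\beta^{(i)}_J<D$ for every $i$. By (a), the coloring contributes equally under $\nu$ and $\nu'$. ∎

### B.3 Proof of Theorem 2

We first check separation. Let $o=(1,\dots,1)/\sqrt J$. Every AI point $y$ of $\nu$ or $\nu'$ satisfies

$$
o\cdot y\ge\frac{\sigma(1-\eta)}{\sqrt J}>\gamma,
\qquad
|y|_2\le|y|_1\le\sigma(1+2\eta)<\kappa\gamma\le\tfrac12 .
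$$

Furthermore,

$$
\langle\theta^y-\theta^0,\theta^{y'}-\theta^0\rangle=y^\top\Sigma y',
\qquad
\Sigma=\frac2d\sum_tv_tv_t^\top,
$$

and $\Sigma\to I$ in probability as $d\to\infty$. Take $w$ to be the unit vector proportional to $(\pm\,o\cdot v_t)_{t,\pm}$. There are finitely many points $y$, and the inequalities involving $\gamma$ are strict. Both instances are therefore $(\gamma,\kappa)$-separated with probability tending to one. In both, $\mu_H$ is the point mass at the constant style $1/2$.

Choose $D=\lfloor\log(1/\varepsilon)/C_0\rfloor$, which is at least $2$ for small $\varepsilon$, and let $k=D^J$. By (12), $\alpha-\alpha'\ge3\varepsilon$. If $n\le d^{1-1/k}$, then $\zeta\to0$ and $n^{k+1}/d^k\le d^{-1/k}\to0$. Lemmas B.1 and B.2 give $\operatorname{TV}(\mathbb P_\nu,\mathbb P_{\nu'})\to0$.

No estimate is within $\varepsilon$ of both $\alpha$ and $\alpha'$. The two failure probabilities thus sum to at least $1-o(1)$. Discarding the values of $v$ for which separation fails changes this sum by $o(1)$. Some separated instance therefore has failure probability at least $1/2-o(1)$. ∎

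### B.4 One Style on Each Side

The numerator and denominator of (2) are polynomials in moments of trees with at most three vertices. The denominator equals $\alpha^3\|\theta_A-\theta_H\|^4$. When it is bounded below, Lemma A.1 gives any fixed accuracy from $O(d^{2/3})$ documents, for the flat table and large $d$.

Conversely, take $J=1$, $\gamma\le1/4$, $\nu=\frac12\delta_0+\frac12\delta_\gamma$ and $\nu'=\frac34\delta_0+\frac14\delta_{2\gamma}$. A tree in which some pair is a leaf has weight zero. The only other nontrivial tree with at most two documents is the path document–pair–document. Its weight is $(\mathbb Ey)^2$, which is the same under $\nu$ and $\nu'$. By Lemma B.1, $o(d^{2/3})$ documents cannot distinguish $\alpha=1/2$ from $\alpha=1/4$. ∎

### B.5 Proof of Theorem 3

Use the construction of Appendix B.1 with $J=1$, human style $\theta^0$ and AI style $\theta^\gamma$. This instance is $(\gamma,1)$-separated for every $v$. Compare the experiment in which the test document is human with the one in which it is AI, averaging both over $v$.

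Idealizing the $3n+1$ documents in both experiments costs at most $2L^2n/d$. The test document shares an active pair with some training document with probability at most $3n(d/2)(L/d)^2=3L^2n/(2d)$. If it shares none, then in both experiments its signs are uniform and independent of the training data.

The total variation distance is thus at most $4L^2n/d$. This bounds the detector's advantage averaged over $v$, and hence its advantage for some $v$. ∎

For comparison, a detector that knows $v$ can flag the documents consisting of a single word of the form $(t,v_t)$. Its advantage tends to $\gamma(L/2)e^{-L/2}>0$.

## C Sample Size under Human Drift

**Proof of Theorem 4, part 1.** Put $\xi=(\gamma-\rho)/4$. Choose the degree $D$ of $\varphi_\tau$ so that $(1+B)e^{-D\xi^2/8}\le\varepsilon/2$. Let

$$
\mathcal U=\big\{u\in(\xi\mathbb Z)^V:\ \max_t|u_t|\le1/\xi,\ \|u\|\le1\big\},
$$

which has at most $(2\xi^{-2}+1)^d$ elements. For $u\in\mathcal U$ and $|\tau|\le2$, define

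$$
\Psi(u,\tau)=\int\varphi_\tau(\langle u,\theta\rangle-\rho)\,d\mu_M-B\int\varphi_\tau(\langle u,\theta\rangle)\,d\mu_H .
$$

In the drift coupling, $\langle u,\tilde\theta\rangle-\rho\le\langle u,\theta\rangle$. Since $\varphi_\tau$ is nondecreasing and nonnegative on $[-2,2]$, the human part of the first integral is at most the subtracted term. Hence $\Psi\le\alpha$ everywhere.

Next, form $u\in\mathcal U$ from the separator $w$ by setting coordinates with $|w_t|>1/\xi$ to zero and rounding the others toward zero. Then $|w_t-u_t|\le\xi+\xi w_t^2$. Styles differ by at most $1$ in each coordinate, so $u$ separates the supports of $\mu_H$ and $\mu_A$ with margin at least $\gamma-2\xi=\rho+2\xi$.

Take $\tau=\xi+\max_{\operatorname{supp}\mu_H}\langle u,\theta\rangle$. Inequality (7) gives $\Psi(u,\tau)\ge\alpha-\varepsilon/2$. It therefore suffices to estimate $\Psi$ uniformly within $\varepsilon/2$ and report the maximum.

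Each $\Psi(u,\tau)$ is a combination of the moments $\int\langle u,\theta\rangle^jd\mu_c$, for $j\le D$ and $c\in\{H,M\}$, with coefficients bounded in terms of $D$ and $B$. From one document, estimate such a moment by

$$
L^{-j}\sum_{t_1,\dots,t_j\ \text{distinct}}\ \prod_{i=1}^ju_{t_i}x_{t_i}.
$$

As in Lemma A.1, the bias is at most $\xi^{-j}j^2\pi_{\max}/L$. The statistic is at most $(|x|_1/(\xi L))^j$ in absolute value, and $\mathbb E\,e^{|x|_1/L}\le e^{e-1}$. Its variance is thus bounded in terms of $\xi$ and $D$.

Split each corpus into $C'd$ groups of a sufficiently large constant size, and take the median of the group averages. By the inequalities of Chebyshev and Hoeffding, this estimates the expectation of the statistic to any prescribed constant accuracy, with failure probability at most $e^{-C'd/8}$. For large $C'$, a union bound over $u$, $j$ and $c$ completes the proof. ∎

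**Proof of Theorem 4, part 2.** Use Appendix B.1 with $J=1$, $\mu_H=\delta_{\theta^0}$ and $\mu_A=\delta_{\theta^\gamma}$. The first instance has no AI text and no drift, so $\nu=\delta_0$. The second has $\alpha'=\rho/(\rho+\gamma)$, and all its humans drift to $\theta^{-\rho}$. Thus

$$
\nu'=\alpha'\delta_\gamma+(1-\alpha')\delta_{-\rho}.
$$

Both $\nu$ and $\nu'$ have mean zero, as does each $v_t$. Every tree with an edge has a leaf, so its weight is zero in both experiments. For $n\le d/(4L^2)$, Lemma B.1 gives total variation distance at most $3/8$. Since $\alpha'>2\varepsilon$, the two failure probabilities of any estimator sum to at least $5/8$. They cannot both be at most $0.1$. ∎
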